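\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\d{\mathrm{d}}
\def\ah{\hat\alpha}

\title{How Much Can a Broker and His Clients Amplify a Signal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean field game of Bergault and S\'anchez-Betancourt, informed traders buy on a common signal, their broker's hedging raises the price, and the traders buy more in anticipation. We ask how strong this feedback can be when nothing is known about the inventory penalties of the players, which may differ across traders. Let $\eta^I$ be the broker's fee, $\eta^B$ his execution cost in the lit market, $b$ his permanent impact, and $T$ the horizon. We prove that the game has an equilibrium for all penalties if and only if
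\[
\tanh\big(bT/(4\sqrt{\eta^I\eta^B})\big)\le\sqrt{\eta^I/\eta^B},
\]
in which case the equilibrium is unique. When the inequality is strict, we show that good news always raises the expected price, and we find the least upper bound of this rise in closed form. The bound does not improve if the traders' average penalties are known. Under the same condition, we bound the ratio of the weights that a trader puts on the common signal and on an equally persistent private signal. This bound is sharp if $\eta^I\ge\eta^B$, and sharp up to an explicit factor otherwise. The proofs rest on a maximum principle for prices.
\end{abstract}

\section{Introduction}

A broker who hedges the trades of informed clients carries their information to the lit market. His orders move the price, and clients who foresee this have a second reason to trade. Thus, the price may react to news by much more than the news is worth. The size of this effect depends on how much inventory each participant is willing to hold, which an outsider cannot observe. It is therefore useful to know what can be said from transaction costs and price impact alone.

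The strategic relation between brokers and informed clients has received considerable attention since the work of Cartea and S\'anchez-Betancourt \cite{CSB}. Cartea et al.\ \cite{CJS} obtain a Nash equilibrium with transient impact under restrictions on the parameters, and Wu and Jaimungal \cite{WJ} treat a partially informed broker over short horizons. Bergault et al.\ \cite{BCY} let an informed broker lead a crowd of traders whose impact is small. Competition between dealers is the subject of Boyce and Neuman \cite{BN}. On the empirical side, Di Maggio et al.\ \cite{DM} find that large informed trades are followed by similar trades through the same broker.

In mean field games of execution, differences in preferences usually come with a condition of weak interaction. Cardaliaguet and Lehalle \cite{CL} solve their game for any impact when penalties are identical, and for small impact when they are not. Fu et al.\ \cite{FGHP} allow for private random costs under a bound on the impact. Casgrain and Jaimungal \cite{CJ} consider finitely many groups of traders with different beliefs. Recently, Lecl\`ere and Rosenbaum \cite{LR} studied how a common signal reaches the price when agents forecast over different horizons; their model has no broker.

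We work in the game of Bergault and S\'anchez-Betancourt \cite{BSB}, which is the closest to our paper. There, each trader draws her terminal and running penalties from a distribution $\xi$, and observes a common and a private signal. The authors solve a system in which the penalties are replaced by their means, assuming that $b\le\min(2\eta^I,2\eta^B,4\bar\phi,4\phi^B)$, where $\bar\phi$ is the traders' mean running penalty and $\phi^B$ is that of the broker. This system describes the game when the traders have identical penalties (Remark \ref{rem:means}). From simulations, they conclude that the broker's impact makes traders follow the herd. We ask how far this can go, over all distributions $\xi$ and all penalties of the broker. As far as we know, the question has not been considered before.

Our answer depends on $\kappa=\sqrt{\eta^I/\eta^B}$ and $k=b/(2\sqrt{\eta^I\eta^B})$. Suppose that $\tanh(kT/2)<\kappa$, which always holds if the fee is at least the cost of the lit market. Consider a unit shock to the common signal, which decays at rate $k^\alpha$, when the time left is $\tau$. Without trading, it would raise the price by $\int_0^\tau e^{-k^\alpha s}\d s$. We prove that in equilibrium the expected rise is positive at all later times, and that its least upper bound over all times and all penalties is
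\begin{equation}\label{eq:Gamma}
\Gamma(\tau)=\int_0^\tau\big(\cosh ks+c(\tau)\sinh ks\big)\,e^{-k^\alpha s}\,\d s,
\qquad
c(\tau)=\kappa+\frac{(1-\kappa^2)^+}{\kappa-\tanh(k\tau/2)}
\end{equation}
(Theorem \ref{thm:amp}). The worst clients are close to risk neutral. The worst broker is close to risk neutral too if $\kappa>1$, but if $\kappa<1$ he is one who insists on ending the day flat. The same estimates give a unique equilibrium for every $\xi$ when $\tanh(kT/2)\le\kappa$, and this range cannot be enlarged (Theorems \ref{thm:exist} and \ref{thm:none}). Theorem \ref{thm:herd} bounds the herding of an individual trader, with an exact constant for $\kappa\ge1$. It also shows that herding can be reversed.

With a general $\xi$, the state of the game is infinite dimensional, so we do not use Riccati equations. Instead, we observe that a trader's marginal valuation of the asset is an average of past and future prices. Once this is known, the whole clientele enters the analysis through one inequality. The observation comes from integrating by parts the familiar solution of the trading problem with a signal, for which see Lehalle and Neuman \cite{LN}. We then need the signs of some $2\times2$ minors, which we obtain with the classical device of compound differential equations; see Muldowney \cite{Mul}.

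The paper proceeds as follows. Section \ref{sec:model} recalls the game. Section \ref{sec:response} reduces it to a family of deterministic problems and builds the test functions that we use to study them. Section \ref{sec:bounds} proves the main results. Section \ref{sec:num} evaluates the bounds, and Section \ref{sec:concl} concludes.

\section{The game with heterogeneous informed traders}\label{sec:model}

\subsection{Framework}

We fix positive market parameters $T,b,\eta^I,\eta^B,k^\alpha,\sigma^\alpha$. Let $W^\alpha$ and $W^I$ be Brownian motions, and let $(k^I,\sigma^I)$ and $(a^I,\phi^I)$ be pairs of positive random variables. These four objects are independent, $\E[(\sigma^I)^2]<\infty$, and $(a^I,\phi^I)$ has law $\xi$ with finite mean $(\bar a,\bar\phi)$. They generate the completed filtration $\mathbb F$, in which both pairs are known at time zero. We write $\mathbb F^\alpha$ for the completed filtration of $W^\alpha$. The common and private signals start at zero and satisfy
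\[
\d\alpha_t=-k^\alpha\alpha_t\,\d t+\sigma^\alpha\d W^\alpha_t,
\qquad
\d\alpha^I_t=-k^I\alpha^I_t\,\d t+\sigma^I\d W^I_t .
\]
Controls belong to the space $\mathcal A$ of $\mathbb F$-progressive processes $\nu$ with $\E\int_0^T\nu_t^2\,\d t<\infty$. The representative trader buys from the broker at speed $\nu^I$, the clients buy at average speed $\bar\nu$, and the broker buys in the lit market at speed $\nu^B$ per client. The inventories are
\[
Q^I_t=\int_0^t\nu^I_s\,\d s,\qquad Q^B_t=\int_0^t(\nu^B_s-\bar\nu_s)\,\d s .
\]
The drift of the price is $b\nu^B+\alpha$ for the broker, and $b\nu^B+\alpha+\alpha^I$ for the trader.

\subsection{Optimisation problems and equilibria}

Given $\nu^B$, the trader chooses $\nu^I\in\mathcal A$ to maximise
\[
H^I=\E\Big[\int_0^T\big\{Q^I_t(b\nu^B_t+\alpha_t+\alpha^I_t)-\eta^I(\nu^I_t)^2-\phi^I(Q^I_t)^2\big\}\d t-a^I(Q^I_T)^2\Big]\in[-\infty,\infty).
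\]
Given $\bar\nu$, the broker chooses $\nu^B\in\mathcal A$ to maximise
\[
H^B=\E\Big[\int_0^T\big\{Q^B_t(b\nu^B_t+\alpha_t)-\eta^B(\nu^B_t)^2-\phi^B(Q^B_t)^2\big\}\d t-a^B(Q^B_T)^2\Big],
\]
where $\phi^B>0$ and $2a^B\ge b$. These are the criteria (3.1) and (3.2) of \cite{BSB}, except that we omit the broker's fee income, which does not depend on his control.

\begin{definition}
An equilibrium is a pair $(\nu^I,\nu^B)\in\mathcal A^2$ such that $\nu^I$ maximises $H^I$ given $\nu^B$, and $\nu^B$ maximises $H^B$ given $\bar\nu_t=\E[\nu^I_t\,|\,\mathcal F^\alpha_t]$. We identify controls that agree almost everywhere.
\end{definition}

We call a triple $(\xi,a^B,\phi^B)$ as above the \emph{preferences}, and denote by $\mathcal X(\bar a,\bar\phi)$ the set of preferences for which $\xi$ has mean $(\bar a,\bar\phi)$. Throughout, we set
\[
\beta=\frac b{2\eta^I},\quad\gamma=\frac b{2\eta^B},\quad k=\sqrt{\beta\gamma},\quad\kappa=\sqrt{\frac\gamma\beta},\quad B=\frac{2a^B-b}{2\eta^B},\quad\Phi=\frac{\phi^B}{\eta^B},
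\]
\[
\theta(t)=\tanh(kt/2),\qquad\ah(t)=e^{-k^\alpha t},\qquad F(t)=\int_0^t\ah(s)\,\d s .
\]

\begin{remark}\label{rem:means}
Averaging the traders' optimality conditions produces the term $\E[\phi^IQ^I_t\,|\,\mathcal F^\alpha_t]$. The preprint \cite{BSB} replaces it by $\bar\phi\,\E[Q^I_t\,|\,\mathcal F^\alpha_t]$, and treats $a^I$ in the same way. This is exact when $\xi$ is a point mass. In general, a trader's inventory depends on her penalties, so we keep the whole of $\xi$.
\end{remark}

\section{The response to a shock in the common signal}\label{sec:response}

\subsection{The informed trader's valuation}

For penalties $(a,\phi)\in[0,\infty)^2$, put $A=a/\eta^I$, $\lambda=\sqrt{\phi/\eta^I}$, and
\[
\varphi(t)=\frac{\sinh\lambda t}{\lambda}\quad(\varphi(t)=t\text{ if }\lambda=0),\qquad\psi=\varphi'+A\varphi .
\]
Given a horizon $\tau$, we define operators on $C[0,\tau]$ by
\[
M_{a,\phi}\,p(t)=\frac1{\psi(\tau)}\Big(\varphi'(t)\,p(\tau)+\int_0^\tau\varphi'(t\wedge s)\,\psi'(\tau-t\vee s)\,p(s)\,\d s\Big),
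\qquad M=\int M_{a,\phi}\,\xi(\d a,\d\phi).
\]

\begin{lemma}\label{lem:trader}
Let $p$ be absolutely continuous with $p(0)=0$ and $p'\in L^2(0,\tau)$. The functional
\begin{equation}\label{eq:dettrader}
\int_0^\tau\Big\{x\,p'-\frac{(x')^2+\lambda^2x^2}{2\beta}\Big\}\d t-\frac{A}{2\beta}\,x(\tau)^2
\end{equation}
has a unique maximiser among paths with $x(0)=0$ and $x'\in L^2$. It satisfies
\[
x'=\beta\,(M_{a,\phi}\,p-p),\qquad\|x'\|_{L^2}\le\beta\tau\|p'\|_{L^2}.
\]
Moreover, $M_{a,\phi}$ and $M$ are positive operators that preserve constants. In particular, for every continuous $p$,
\begin{equation}\label{eq:average}
\min p\le Mp\le\max p .
\end{equation}
\end{lemma}

\begin{proof}
The functional is strictly concave, and its Euler equation is $-x''+\lambda^2x=\beta p'$ with $x'(\tau)+Ax(\tau)=0$. Testing with $x$ gives the $L^2$ bound. The Wronskian identity $\varphi(t)\psi'(\tau-t)+\varphi'(t)\psi(\tau-t)=\psi(\tau)$ shows that the solution is
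\begin{equation}\label{eq:green}
x(t)=\frac\beta{\psi(\tau)}\int_0^\tau\varphi(t\wedge s)\,\psi(\tau-t\vee s)\,p'(s)\,\d s .
\end{equation}
Hence
\[
\frac{\psi(\tau)}\beta\,x'(t)=-\psi'(\tau-t)\int_0^t\varphi(s)p'(s)\,\d s+\varphi'(t)\int_t^\tau\psi(\tau-s)p'(s)\,\d s .
\]
Integrate both terms by parts. By the Wronskian identity, the coefficient of $p(t)$ is $-\psi(\tau)$, and what remains is $\psi(\tau)M_{a,\phi}\,p(t)$. The same identity gives $M_{a,\phi}1=1$. Positivity follows from $\varphi',\psi'\ge0$.
\end{proof}

Thus, a trader buys when her valuation $M_{a,\phi}\,p$ exceeds the price. Her valuation never exceeds the highest price on the path, whatever her penalties.

\begin{remark}
This already removes the smallness assumption from Proposition 4.1 of \cite{CL} for positive impact. In that model there is no broker and no signal, $p'$ is $b$ times the traders' net speed, and the traders start with integrable inventories $Q_0$. The equilibrium condition becomes $p'=\beta(Mp-p)+h$, where $h(t)=-b\,\E[Q_0\,\psi'(T-t)/\psi(T)]$ is integrable. Equivalently, $p(t)=\int_0^te^{-\beta(t-s)}(\beta Mp+h)(s)\,\d s$. By \eqref{eq:average}, the right-hand side is a contraction of $C[0,T]$ with constant $1-e^{-\beta T}$, for every $b>0$ and every $\xi$.
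\end{remark}

\subsection{The equilibrium system}

For $\tau\in[0,T]$ and $\epsilon\in\{0,1\}$, consider the following problem for $C^1$ functions $(p,y,v)$ on $[0,\tau]$:
\begin{equation}\label{eq:R}
\begin{cases}
p'=v+\epsilon\ah,\qquad y'=v-u,\qquad v'=\Phi y-\gamma(u+\epsilon\ah),\qquad u=\beta(Mp-p),\\
p(0)=y(0)=0,\qquad v(\tau)+By(\tau)=0 .
\end{cases}
\end{equation}
Here $p$ is the reaction of the price to a shock of size $\epsilon$. The functions $u,v,y$ are $b$ times the reactions of $\bar\nu,\nu^B,Q^B$.

\begin{lemma}\label{lem:reduction}
A process $\nu^B$ is the broker's control in an equilibrium if and only if
\begin{equation}\label{eq:kernel}
b\,\nu^B_t=v^0(t)+\sigma^\alpha\int_0^tv(r,t)\,\d W^\alpha_r ,
\end{equation}
where
\begin{itemize}
\item[$(i)$] $v^0$ is the last component of a solution of \eqref{eq:R} with $\tau=T$ and $\epsilon=0$;
\item[$(ii)$] $v$ is $\mathbb F^\alpha$-progressive in $r$, and $\E\int_0^T\!\int_r^Tv(r,t)^2\,\d t\,\d r<\infty$;
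\item[$(iii)$] for almost every $(r,\omega)$, $v(r,r+\cdot)$ is the last component of a solution of \eqref{eq:R} with $\tau=T-r$ and $\epsilon=1$.
\end{itemize}
The control $\nu^I$ is then determined by $\nu^B$.
\end{lemma}

\begin{proof}
Apply It\^o's representation theorem to the coordinates of $\nu\in\mathcal A$ in an orthonormal basis of $L^2(0,T)$. We obtain a unique expansion
\[
\nu_t=\E[\nu_t\,|\,\mathcal F_0]+\int_0^t\nu^{(1)}(r,t)\,\d W^\alpha_r+\int_0^t\nu^{(2)}(r,t)\,\d W^I_r ,
\]
with square-integrable kernels that are progressive in $r$ and vanish for $t<r$. Any such initial term and kernels define an element of $\mathcal A$. The kernels of an inventory are the integrals over $[r,t]$ of the kernels of its speed. The only kernel of $\alpha$ is $\sigma^\alpha\ah(t-r)$, and that of $\alpha^I$ is $\sigma^Ie^{-k^I(t-r)}$.

By It\^o's isometry conditionally on $\mathcal F_0$, each criterion splits into three terms. The first is the expectation of the corresponding deterministic criterion on $[0,T]$, evaluated at the initial terms. The other two are the integrals over $(r,\omega)$ of the deterministic criterion on $[r,T]$, evaluated at the kernels. Each deterministic problem has a unique maximiser, which is a bounded linear function of its data, uniformly in $r$ and in the trader's penalties. So a control is optimal exactly when its initial term and almost all its kernels solve their deterministic problems.

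We multiply all quantities traded by $b$. For the broker, the identity $\int_0^TQ^B(\nu^B-\bar\nu)\,\d t=(Q^B_T)^2/2$ shows that, for a client flow $u$ and a signal $\epsilon\ah$, the deterministic criterion is a positive multiple of
\[
\int_0^\tau\Big\{y(u+\epsilon\ah)-\frac{v^2+\Phi y^2}{2\gamma}\Big\}\d t-\frac B{2\gamma}\,y(\tau)^2,\qquad y(t)=\int_0^t(v-u)\,\d s .
\]
It is strictly concave in $v$, and its Euler equation is $v'=\Phi y-\gamma(u+\epsilon\ah)$ with $v(\tau)+By(\tau)=0$. Since $\bar\nu$ and $\alpha$ are $\mathbb F^\alpha$-adapted, his best response is $\mathbb F^\alpha$-adapted too, and so has the form \eqref{eq:kernel}.

For the trader, the deterministic criterion is a positive multiple of \eqref{eq:dettrader}, where $p'$ is the relevant part of $b\nu^B+\alpha+\alpha^I$. Lemma \ref{lem:trader} gives her best response and shows that it lies in $\mathcal A$. Conditioning on $\mathcal F^\alpha_t$ removes the integral against $W^I$ and averages the other two terms over $\xi$. This gives $u=\beta(Mp-p)$, with $p'=v+\epsilon\ah$. Both players are therefore optimal exactly when $(i)$--$(iii)$ hold.
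\end{proof}

Next, we write \eqref{eq:R} as a fixed point problem. Let
\[
\bm J=\begin{pmatrix}0&0&1\\ \beta&0&1\\ k^2&\Phi&0\end{pmatrix},
\]
and let $V$ solve $V'=\bm JV$ with $V(0)=(0,0,1)$. As $\bm J$ has nonnegative entries, $V_3\ge1$ and all three components of $V(t)$ are positive for $t>0$.

Replace $Mp$ in \eqref{eq:R} by a given $P\in C[0,\tau]$. The system becomes a linear differential equation with matrix $\bm J$, and changing $v(0)$ adds a multiple of $V$ to its solution. Since
\[
Z:=V_3(\tau)+BV_2(\tau)\ge1,
\]
exactly one value of $v(0)$ meets the terminal condition. We write the resulting price as $p=LP+\epsilon R$. The operator $L$ is compact on $C[0,\tau]$, because it maps boundedly into $C^1[0,\tau]$. Problem \eqref{eq:R} is equivalent to
\begin{equation}\label{eq:fixed}
p=LMp+\epsilon R .
\end{equation}
When we compare horizons, we rescale $[0,\tau]$ to $[0,1]$. Then $L$, $R$, the maps that give $(y,v)$, and $M_{a,\phi}$ depend smoothly, in norm, on $(\tau,\Phi,B,a,\phi)\in[0,\infty)^5$. Since $\|M_{a,\phi}\|=1$, the operator $M$ is norm continuous in $\tau$ for every $\xi$. It is smooth in $\tau$ if $\xi$ has finite support.

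\subsection{Test functions}

We test \eqref{eq:R} against solutions of $\pi'=-\bm J^\intercal\pi$, that is,
\begin{equation}\label{eq:adjoint}
\pi_1'=-\beta\pi_2-k^2\pi_3,\qquad\pi_2'=-\Phi\pi_3,\qquad\pi_3'=-\pi_1-\pi_2 .
\end{equation}
For such a solution, put $K=\gamma\pi_3-\pi_1$ and $U=\pi_2+\gamma\pi_3$, and note that $\pi_3'=K-U$.

Let $(p,y,v)$ solve \eqref{eq:R} with $P$ in place of $Mp$. For a constant $q$, set $X=(p-q,y,v)$ and $g=\beta(q-P)$. Then
\[
X'=\bm JX+g\,(0,1,\gamma)-\epsilon\ah\,(-1,0,\gamma).
\]
If $\pi_3(0)=0$, integrating $(\pi\cdot X)'=Ug-\epsilon K\ah$ over $[0,t_0]$ gives
\begin{equation}\label{eq:identity}
K(0)\,q=\pi(t_0)\cdot X(t_0)+\int_0^{t_0}(\epsilon K\ah-Ug)\,\d s .
\end{equation}
We will choose for $q$ an extreme value of $p$, so that $g$ has a sign by \eqref{eq:average}. The signs of $K$ and $U$ are governed by the function
\[
w(t)=\frac{\sinh kt}k-\frac{\cosh kt-1}\gamma=\frac{\sinh kt}k\Big(1-\frac{\theta(t)}\kappa\Big),
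\]
which solves $w''=k^2w-\beta$ with $w(0)=0$ and $w'(0)=1$. We also write $K_0(s)=\cosh ks+\kappa\sinh ks$.

\begin{lemma}\label{lem:test}
Let $\Phi>0$, $t_0>0$, and $\theta(t_0)\le\kappa$. For each $j\in\{2,3\}$, there is a solution $\pi=\pi^{(j)}$ of \eqref{eq:adjoint} on $[0,t_0]$ such that
\begin{itemize}
\item[$(i)$] $\pi_3(0)=0$, $K(0)=1$, $\pi_1(t_0)<0$, $\pi_j(t_0)>0$, and $\pi_{5-j}(t_0)=0$;
\item[$(ii)$] $\pi_2$, $U$, and $K$ are nonnegative on $[0,t_0]$;
\item[$(iii)$] if $\theta(t_0)<\kappa$, then $K(s)\le\cosh ks+c(t_0)\sinh ks$ on $[0,t_0]$, with $c$ as in \eqref{eq:Gamma}.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: an auxiliary system.} Consider
\begin{equation}\label{eq:minors}
m'=n+l,\qquad n'=\Phi m,\qquad l'=k^2m-\beta n .
\end{equation}
Treating $\Phi m$ as a source term, we find for $s\le t$ that
\[
m(t)=m_0(t-s)+\Phi\int_s^tw(t-r)\,m(r)\,\d r,\qquad m_0(t)=m(s)\cosh kt+l(s)\frac{\sinh kt}k+n(s)\,w(t).
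\]
Our assumption makes $w$ positive on $(0,t_0)$. Therefore, if $m_0\ge0$ on $[0,t_0-s]$, Picard iteration gives $m\ge m_0(\cdot-s)\ge0$ on $[s,t_0]$. It follows that $n\ge n(s)$ there.

\emph{Step 2: signs.} Let $(e_1,e_2,e_3)$ be the canonical basis, and solve \eqref{eq:adjoint} with $\pi(t_0)=V_1(t_0)e_j-V_j(t_0)e_1$. The product $\pi\cdot V$ is constant and vanishes at $t_0$, so $\pi_3(0)=0$.

Fix $s\in[0,t_0]$ and a vector $\Delta$, and let $Y'=\bm JY$ with $Y(s)=\Delta$. Differentiation shows that
\[
m=V_1Y_2-V_2Y_1,\qquad n=V_1Y_3-V_3Y_1,\qquad l=V_3Y_2-V_2Y_3
\]
solve \eqref{eq:minors}. Moreover, $\pi(s)\cdot\Delta=\pi(t_0)\cdot Y(t_0)$, which equals $m(t_0)$ if $j=2$ and $n(t_0)$ if $j=3$. The function $\varrho=V_3+\gamma V_1-\gamma V_2$ satisfies $\varrho(0)=1$ and $\varrho'=\Phi V_2$, so $\varrho\ge1$. With $V$ and $\varrho$ evaluated at $s$, three choices of $\Delta$ give
\[
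\begin{array}{c|c|c|c}
\Delta&\pi(s)\cdot\Delta&(m,n,l)(s)&m_0(t)\\ \hline
(0,1,0)&\pi_2(s)&(V_1,\ 0,\ V_3)&V_1\cosh kt+V_3\,k^{-1}\sinh kt\\
(0,1,\gamma)&U(s)&(V_1,\ \gamma V_1,\ V_3-\gamma V_2)&V_1+\varrho\,k^{-1}\sinh kt\\
(-1,0,\gamma)&K(s)&(V_2,\ \gamma V_1+V_3,\ -\gamma V_2)&V_2+\varrho\,w(t)
\end{array}
\]
In every row $m_0\ge0$ and $n(s)\ge0$, so Step 1 proves $(ii)$. In the last row with $s=0$, we have $m_0=w$ and $n(0)=1$. Hence $n(t_0)\ge1$ and $m(t_0)\ge\Phi\int_0^{t_0}w(t_0-r)w(r)\,\d r>0$. So $K(0)>0$, and dividing $\pi$ by $K(0)$ proves $(i)$.

\emph{Step 3: the upper bound.} Now $\pi_1(0)=-1$ and $\pi_3(0)=0$. Solving the first and third equations of \eqref{eq:adjoint} in terms of $\pi_2$ gives
\begin{align}
\pi_3(s)&=\frac{\sinh ks}k-\int_0^sw'(s-r)\,\pi_2(r)\,\d r,\label{eq:pi3}\\
K(s)&=K_0(s)+(\beta-\gamma)\int_0^s\cosh k(s-r)\,\pi_2(r)\,\d r.\label{eq:K}
\end{align}
If $\kappa\ge1$, then $\beta\le\gamma$ and $K\le K_0$, which is $(iii)$.

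Suppose that $\kappa<1$, and first take $j=2$. The function $\pi_3$ vanishes at $0$ and $t_0$, and $\pi_3''=\beta U+\Phi\pi_3$ with $U\ge0$. It cannot have a positive maximum, so $\pi_3\le0$ and $\pi_2$ is nondecreasing. Since $\beta>k$, we have $w''(t)=k\sinh kt-\beta\cosh kt<0$, so $r\mapsto w'(t_0-r)$ is increasing. Chebyshev's integral inequality and \eqref{eq:pi3} at $s=t_0$ yield
\[
\frac1{t_0}\int_0^{t_0}\pi_2\,\d r\le\frac{\sinh kt_0}{k\,w(t_0)}=\frac\kappa{\kappa-\theta(t_0)} .
\]
By monotonicity, the mean of $\pi_2$ over any $[0,s]$ obeys the same bound. As $r\mapsto\cosh k(s-r)$ decreases on $[0,s]$, Chebyshev's inequality in \eqref{eq:K} gives
\[
K(s)\le K_0(s)+\frac{\beta-\gamma}k\,\frac\kappa{\kappa-\theta(t_0)}\,\sinh ks .
\]
This is $(iii)$, because $(\beta-\gamma)\kappa/k=1-\kappa^2$.

For $j=3$, let $\delta=\pi^{(2)}-\pi^{(3)}$. The triple $(-\delta_3,\delta_2,\delta_1)$ solves \eqref{eq:minors} and starts from $(0,\delta_2(0),0)$. By Step 1 and linearity, $\delta_2$ has the sign of $\delta_2(0)$ on all of $[0,t_0]$. Since $\delta_2(t_0)>0$, we get $\pi^{(3)}_2\le\pi^{(2)}_2$. By \eqref{eq:K}, the bound for $j=2$ implies the bound for $j=3$.
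\end{proof}

\section{Bounds that hold for all preferences}\label{sec:bounds}

\subsection{A maximum principle for prices}

\begin{lemma}\label{lem:max}
Fix any preferences, let $\tau>0$ satisfy $\theta(\tau)\le\kappa$, and let $(p,y,v)$ solve \eqref{eq:R}. If $\epsilon=0$, then $p=0$. If $\epsilon=1$ and $\theta(\tau)<\kappa$, then $0<p(t)\le\Gamma(\tau)$ for all $t\in(0,\tau]$.
\end{lemma}

\begin{proof}
Suppose that $q=\max p$ is positive, and let it be attained at $t_0>0$. We use \eqref{eq:identity} with $P=Mp$, so that $g\ge0$ and $X_1(t_0)=0$.

If $y(t_0)\le0$, take $\pi=\pi^{(2)}$. If $y(t_0)>0$, take $\pi=\pi^{(3)}$ and note that $v(t_0)\le0$. Indeed, $v(t_0)=-\epsilon\ah(t_0)$ when $t_0<\tau$, and $v(t_0)=-By(t_0)$ when $t_0=\tau$. In both cases $\pi(t_0)\cdot X(t_0)\le0$, and therefore
\[
q\le\epsilon\int_0^{t_0}K\ah\,\d s .
\]
For $\epsilon=0$ this is a contradiction. The same argument applies to $-p$, so $p=0$. For $\epsilon=1$, Lemma \ref{lem:test}$(iii)$ gives $q\le\Gamma(\tau)$, because $c$ is nondecreasing.

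Now let $\epsilon=1$, and suppose that $p(t)\le0$ for some $t>0$. Then $q=\min p\le0$ is attained at some $t_0>0$, and this time $g\le0$. If $y(t_0)\ge0$, then \eqref{eq:identity} with $\pi^{(2)}$ gives $q\ge\int_0^{t_0}K\ah\,\d s>0$, which is absurd. If $y(t_0)<0$, the same two cases as above show that $v(t_0)\ge-\ah(t_0)$. We take $\pi^{(3)}$, for which $0<\pi_3(t_0)=\int_0^{t_0}(K-U)\,\d s\le\int_0^{t_0}K\,\d s$. Then
\[
q\ge\int_0^{t_0}K(s)\big(\ah(s)-\ah(t_0)\big)\,\d s>0,
\]
which is absurd again.
\end{proof}

\begin{theorem}\label{thm:exist}
Assume that $\theta(T)\le\kappa$; this holds for all $b$ and $T$ if $\eta^I\ge\eta^B$. Then, for all preferences, the game has a unique equilibrium. For each $\tau\le T$, problem \eqref{eq:R} with $\epsilon=1$ has a unique solution $(p_\tau,y_\tau,v_\tau)$, and
\[
b\,\nu^B_t=\sigma^\alpha\int_0^tv_{T-r}(t-r)\,\d W^\alpha_r,\qquad
\int_0^t(\alpha_s+b\,\nu^B_s)\,\d s=\sigma^\alpha\int_0^tp_{T-r}(t-r)\,\d W^\alpha_r .
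\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:max}, $I-LM$ is injective for $0<\tau\le T$, and $L=0$ for $\tau=0$. As $LM$ is compact, $I-LM$ is invertible, and its inverse is continuous in $\tau\in[0,T]$. Hence \eqref{eq:fixed} has a unique solution, which is zero for $\epsilon=0$, and $v_\tau(t)$ is jointly continuous and bounded. Lemma \ref{lem:reduction} gives existence, uniqueness, and the first formula. The second follows by integration in time.
\end{proof}

Thus, $p_\tau(t)$ is the change in the expected price $t$ units of time after a unit shock to $\alpha$ at time $T-\tau$. Without trading, this change would be $F(t)$.

\subsection{The largest amplification}

To see that $\Gamma$ cannot be improved, we use clienteles in which almost everyone is almost risk neutral. Fix $\bar a,\bar\phi>0$ and $B\ge0$. For small $\varepsilon>0$, let $\Phi=\varepsilon$, and let $\xi$ put mass $1-\varepsilon$ at $(\varepsilon,\varepsilon)$ and mass $\varepsilon$ at the point that makes its mean $(\bar a,\bar\phi)$. These preferences belong to $\mathcal X(\bar a,\bar\phi)$.

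\begin{lemma}\label{lem:neutral}
For these preferences, any $T$, and small $\varepsilon$, there are $C^1$ functions $D_\varepsilon,N_\varepsilon$ on $[0,T]$ such that every solution of \eqref{eq:R} with $\epsilon=1$ satisfies $D_\varepsilon(\tau)\,p(\tau)=N_\varepsilon(\tau)$. As $\varepsilon\to0$, they converge uniformly to $D_0$ and $N_0$, where
\[
ZD_0=1+Bw(\tau),\qquad
ZN_0=\int_0^\tau\Big\{\big(1+Bw(\tau)\big)K_0(s)+(\beta-\gamma)B\,\frac{\sinh k\tau\,\sinh ks}{k^2}\Big\}\ah(s)\,\d s ,
\]
and $Z\ge1$ is evaluated at $\Phi=0$. If $D_0(\tau)\ne0$, the solution converges uniformly on $[0,\tau]$ to $(N_0/D_0)\,L1+R$, also evaluated at $\Phi=0$.
\end{lemma}

\begin{proof}
We have $M_{0,0}\,p=p(\tau)$. The operator $E=M-M_{0,0}$ satisfies $\|E\|\le\|M_{\varepsilon,\varepsilon}-M_{0,0}\|+2\varepsilon$, which tends to zero uniformly in $\tau\le T$. So \eqref{eq:fixed} can be written as
\[
p=p(\tau)\,(I-LE)^{-1}L1+(I-LE)^{-1}R .
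\]
Evaluation at $\tau$ defines $D_\varepsilon=1-((I-LE)^{-1}L1)(\tau)$ and $N_\varepsilon=((I-LE)^{-1}R)(\tau)$. They are $C^1$ because $\xi$ has finite support. Their limits are $D_0=1-(L1)(\tau)$ and $N_0=R(\tau)$ at $\Phi=0$, and the last claim follows too.

It remains to compute these limits. For $\Phi=0$, a solution of \eqref{eq:adjoint} is
\[
\pi_2=B\,\frac{\sinh k\tau}k,\qquad\pi_3(s)=\big(1+Bw(\tau)\big)\frac{\sinh ks}k-\pi_2\,w(s),\qquad\pi_1=-\pi_3'-\pi_2 .
\]
Its function $K$ is the expression in braces in the statement. Since $V_1(\tau)=k^{-1}\sinh k\tau$ and $\pi\cdot V=0$, we have $\pi(\tau)=(-Z,\,BV_1(\tau),\,V_1(\tau))$. Apply \eqref{eq:identity} at $t_0=\tau$ to the constant valuation $P=q$, for which $g=0$ and $p=qL1+R$. The terminal condition leaves
\[
\big(1+Bw(\tau)\big)\,q=Z\,(qD_0-N_0)+\int_0^\tau K\ah\,\d s .
\]
This holds for every $q$, which gives both formulas.
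\end{proof}

\begin{theorem}\label{thm:amp}
Assume that $\theta(T)<\kappa$, and let $0<\tau\le T$. For all preferences,
\[
0<p_\tau(t)\le\Gamma(\tau),\qquad0<t\le\tau .
\]
Moreover, for any $\bar a,\bar\phi>0$, the supremum of $p_\tau(\tau)$ over $\mathcal X(\bar a,\bar\phi)$ equals $\Gamma(\tau)$.
\end{theorem}

\begin{proof}
The inequalities are those of Lemma \ref{lem:max}. Since $w(\tau)>0$, Lemma \ref{lem:neutral} shows that $p_\tau(\tau)$ can be brought arbitrarily close to
\[
\frac{N_0}{D_0}=\int_0^\tau\Big\{K_0(s)+\frac{(\beta-\gamma)B\sinh k\tau}{k^2\,(1+Bw(\tau))}\,\sinh ks\Big\}\ah(s)\,\d s .
\]
If $\kappa\ge1$, this equals $\Gamma(\tau)$ for $B=0$. If $\kappa<1$, let $B\to\infty$. The fraction tends to $(1-\kappa^2)/(\kappa-\theta(\tau))$, so the integral tends to $\Gamma(\tau)$.
\end{proof}

The two extremal cases have different causes. When $\kappa>1$, a risk-neutral broker buys more than his clients do, and forcing him to hedge would only restrain him. When $\kappa<1$, the clients buy more than he would choose to, and the obligation to end flat makes him pass their whole position to the lit market. In the second case $\Gamma(\tau)$ diverges as $\theta(\tau)\uparrow\kappa$. Past that point, equilibrium can fail altogether.

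\begin{theorem}\label{thm:none}
Assume that $\theta(T)>\kappa$. For any $\bar a,\bar\phi>0$, there are preferences in $\mathcal X(\bar a,\bar\phi)$ for which the game has no equilibrium.
\end{theorem}

\begin{proof}
Here $\kappa<1$, so $\beta>\gamma$ and $w$ is strictly concave, with $w(T)<0$. Choose $B>-1/w(T)$. Then $D_0$ changes sign at some $\tau_0\in(0,T)$, and $N_0(\tau_0)>0$. Take a compact interval $\mathcal I\subset(0,T)$ on which $N_0>0$ and at whose ends $D_0$ has opposite signs. For small $\varepsilon$, the functions $N_\varepsilon$ and $D_\varepsilon$ have the same two properties. So $D_\varepsilon(\tau_1)=0$ for some $\tau_1\in\mathcal I$. As $D_\varepsilon$ is Lipschitz, there is $C>0$ such that every solution of \eqref{eq:R} with $\epsilon=1$ and $\tau\in\mathcal I\setminus\{\tau_1\}$ satisfies
\[
\Big|F(\tau)+\int_0^\tau v\,\d t\Big|=|p(\tau)|\ge\frac C{|\tau-\tau_1|} .
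\]
The right-hand side is not square integrable in $\tau$. Hence conditions $(ii)$ and $(iii)$ of Lemma \ref{lem:reduction} cannot both hold.
\end{proof}

\subsection{Herding}

Assume that $\theta(T)<\kappa$. Consider a trader with penalties $(a,\phi)\in(0,\infty)^2$ whose private signal has $k^I=k^\alpha$. One trader does not affect the equilibrium, so $(a,\phi)$ need not lie in the support of $\xi$. By Lemma \ref{lem:trader}, a unit shock at time $T-\tau$ changes her current speed by $M_{a,\phi}\,p_\tau(0)/(2\eta^I)$ if it hits the common signal, and by $M_{a,\phi}F(0)/(2\eta^I)$ if it hits her private signal. These two weights correspond to the coefficients $f^a$ and $f^{a,I}$ of \cite{BSB}. We define her \emph{herding ratio} as their quotient:
\begin{equation}\label{eq:herd}
\mathcal H_\tau(a,\phi)=\frac{M_{a,\phi}\,p_\tau(0)}{M_{a,\phi}F(0)}=\frac{\int_0^\tau\psi(\tau-s)\,p_\tau'(s)\,\d s}{\int_0^\tau\psi(\tau-s)\,\ah(s)\,\d s} .
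\end{equation}
The second expression follows from \eqref{eq:green}. Without price impact the ratio would be one. For $\bar a,\bar\phi>0$, let $\mathcal H^\star_\tau$ be its supremum over all $(a,\phi)$ and all preferences in $\mathcal X(\bar a,\bar\phi)$.

\begin{theorem}\label{thm:herd}
Assume that $\theta(T)<\kappa$, and let $0<\tau\le T$. The herding ratio is positive for all preferences and all $(a,\phi)$. For any $\bar a,\bar\phi>0$, the following hold.
\begin{itemize}
\item[$(i)$] If $\eta^I\ge\eta^B$, then
\[
\mathcal H^\star_\tau=\Lambda(\tau):=1+\int_0^\tau(k\sinh ks+\gamma\cosh ks)\,e^{-k^\alpha s}\,\d s .
\]
\item[$(ii)$] If $\eta^I<\eta^B$, then
\[
\frac{\Gamma(\tau)}{F(\tau)}\le\mathcal H^\star_\tau\le1+\beta\tau\,\frac{\Gamma(\tau)}{F(\tau)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We drop the subscript $\tau$ from $(p,y,v)$ and write $\Gamma=\Gamma(\tau)$. Positivity follows from Theorem \ref{thm:amp}. Since $M_{a,\phi}$ is a positive operator, an inequality $p\le CF$ implies $\mathcal H_\tau\le C$.

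$(i)$ We compare with the risk-neutral response. Set
\[
v^*(t)=\int_t^\tau K_0'(s-t)\,\ah(s)\,\d s,\qquad u^*(t)=\beta\int_t^\tau K_0(s-t)\,\ah(s)\,\d s,\qquad p^*=\Gamma-u^*/\beta .
\]
As $c=\kappa$, we have $p^*(0)=0$. Using $K_0(0)=1$, $K_0'(0)=\gamma$ and $K_0''=k^2K_0$, we find
\[
(p^*)'=v^*+\ah=\ah(t)\,\Lambda(\tau-t),\qquad(v^*)'=-\gamma(u^*+\ah),\qquad v^*(\tau)=0 .
\]
So $p^*=\Gamma\,L1+R$ at $\Phi=B=0$. Also $v^*\ge u^*$, because $K_0'(s)-\beta K_0(s)=(\gamma-\beta)\cosh ks\ge0$.

Let $X=(p-p^*,y,v-v^*)$ and $g=\beta(\Gamma-Mp)$, which is nonnegative by Theorem \ref{thm:amp}. Then
\[
X'=\bm JX+g\,(0,1,\gamma)+(v^*-u^*)\,(0,1,0),\qquad X_1(0)=X_2(0)=0,\qquad X_3(\tau)+BX_2(\tau)=0 .
\]
Suppose that $X_1(t_0)>0$ for some $t_0$. Both test functions of Lemma \ref{lem:test} satisfy
\[
\pi(t_0)\cdot X(t_0)=\int_0^{t_0}\big\{Ug+\pi_2\,(v^*-u^*)\big\}\d s\ge0 .
\]
Since $\pi_1(t_0)<0$, it follows that $X_2(t_0)>0$ and $X_3(t_0)>0$. The entries of $\bm J$ and the source terms are nonnegative, so $X$ stays positive until $\tau$. This contradicts the terminal condition. Hence $p\le p^*\le\Lambda(\tau)F$, and $\mathcal H^\star_\tau\le\Lambda(\tau)$.

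Conversely, Lemma \ref{lem:neutral} with $B=0$ gives preferences for which $p\to p^*$ uniformly. So $\mathcal H^\star_\tau$ is at least the ratio \eqref{eq:herd} computed with $p^*$, for any $(a,\phi)$. As $\phi\to\infty$ with $a$ fixed, the normalised weights $\psi(\tau-s)\,\d s$ concentrate at zero. The ratio then tends to $(p^*)'(0)=\Lambda(\tau)$.

$(ii)$ As $(a,\phi)\to0$, the herding ratio tends to $p(\tau)/F(\tau)$. The lower bound therefore follows from Theorem \ref{thm:amp}.

For the upper bound, put $z=v+\gamma p$. Using $u\le\beta(\Gamma-p)$, $p\ge0$ and $\beta>\gamma$, we obtain
\[
z'=\Phi y+\gamma y',\qquad y'\ge z-\beta\Gamma .
\]
Suppose that $z$ attains a maximum larger than $\beta\Gamma$, at a time $t_1$. If $y(t_1)\ge0$, then $z'(t_1)>0$, so $t_1=\tau$. But then $v(\tau)=-By(\tau)\le0$, and $z(\tau)\le\gamma\Gamma<\beta\Gamma$. If $y(t_1)<0$, let $t_2$ be the last zero of $y$ before $t_1$. Then $y'(t_2)\le0$, so $z(t_2)\le\beta\Gamma$, and
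\[
z(t_1)=z(t_2)+\Phi\int_{t_2}^{t_1}y\,\d t+\gamma\,y(t_1)<\beta\Gamma .
\]
Both cases are contradictory. Thus $v\le z\le\beta\Gamma$, and $p(t)\le F(t)+\beta\Gamma t$. We conclude by noting that $t\le\tau F(t)/F(\tau)$, since $F$ is concave.
\end{proof}

A trader therefore never reacts to a common shock by trading against it. She may, however, give it less weight than she gives to a private one.

\begin{theorem}\label{thm:anti}
Assume that $\theta(T)<\kappa$, and that $\tau\in(0,T]$ satisfies
\begin{equation}\label{eq:anti}
e^{-k^\alpha\tau}<\frac\gamma\tau\int_0^\tau s\,e^{-k^\alpha s}\,\d s .
\end{equation}
Then there are preferences, with $\xi$ a point mass, such that $\mathcal H_\tau(a,\phi)<1$ for all small $a$ and $\phi$.
\end{theorem}

\begin{proof}
It suffices to arrange that $p(\tau)<F(\tau)$. Give all clients the running parameter $\lambda$ and $A=1/\lambda$, take $\Phi=1/\lambda$ and $B=\lambda^3$, and let $\lambda\to\infty$. Put $x(t)=\int_0^tu\,\d s$, so that $p-F=x+y$.

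By Theorem \ref{thm:amp}, $p$ and $u$ are bounded uniformly in $\lambda$, and hence so are $x$, $y$ and $v'$. Since $\int_0^\tau v\,\d t=p(\tau)-F(\tau)$ is bounded, $v$ is bounded too. Thus $p'$ is uniformly bounded and uniformly Lipschitz. Formula \eqref{eq:green} gives $x=O(\lambda^{-2})$ uniformly in time, and
\[
\lambda^2x(\tau)=\frac{\beta\lambda}{\psi(\tau)}\int_0^\tau\sinh(\lambda s)\,p'(s)\,\d s=\beta\big(\ah(\tau)+v(\tau)\big)+o(1).
\]
Moreover, $y(\tau)=-v(\tau)/B=O(\lambda^{-3})$. In particular, $\int_0^\tau v\,\d t\to0$. The equation for $v$ gives $v(t)=v(\tau)+\gamma\int_t^\tau\ah\,\d s+o(1)$ uniformly in $t$. Integrating over $[0,\tau]$, we get $v(\tau)\to-(\gamma/\tau)\int_0^\tau s\,\ah(s)\,\d s$. By \eqref{eq:anti}, $\lambda^2(p(\tau)-F(\tau))$ has a negative limit.
\end{proof}

In this example, the broker speculates on the news and unwinds before the horizon. His impatient clients sell short into the decline, and he hedges their sales. The price ends below the level justified by the news, which is what a patient trader cares about.

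\section{Numerical results}\label{sec:num}

We evaluate our formulas with the market parameters of \cite{BSB}, namely $T=1$, $k^\alpha=5$, $b=10^{-3}$ and $\eta^B=1.2\times10^{-3}$, and we vary the fee. The table shows rounded values for a shock at the start of the trading window.

\begin{center}
\begin{tabular}{l|ccccc}
$\eta^I/\eta^B$&$1$&$5/6$&$1/2$&$1/4$&$1/5$\\ \hline
Largest amplification $\Gamma(T)/F(T)$&$1.09$&$1.11$&$1.23$&$2.27$&$13.1$\\
Upper bound on the herding ratio&$1.09$&$1.55$&$2.03$&$4.79$&$28.2$
\end{tabular}
\end{center}

The fee used in \cite{BSB} is $\eta^I=10^{-3}$, which is the second column. At this fee, no clientele and no broker can amplify the shock by more than $11\%$. Condition \eqref{eq:anti} also holds at $\tau=T$, since $0.0067<0.0160$, so some preferences reverse herding.

The amplification stays moderate until the discount on the lit market is deep, and then it grows quickly. Equilibrium exists for all preferences down to $\eta^I/\eta^B\approx0.194$, and not below. At $\eta^I=10^{-3}$, the corresponding limit on the horizon is $T\approx6.77$.

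\section{Conclusion}\label{sec:concl}

We studied the feedback between a broker's hedging and the speculation of his clients, without assuming that their inventory penalties are known or equal. Because each client values the asset at an average of its prices, the feedback obeys a maximum principle. This gives the exact set of fees, impacts and horizons for which an equilibrium exists for all preferences. In the interior of this set, it gives the largest possible response of the price to news.

When the broker charges at least his own execution cost, equilibrium never fails, and we also know the largest herding ratio. When he charges less, we have determined that ratio only up to the factor $1+\beta\tau$, and its exact value remains open.

\end{document}
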